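# Exact Polynomial-Time Solution of Integer Optimal Control Problems with Fractional Perimeter Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antil and Manns proposed the fractional perimeter as a regularizer for integer optimal control. Their trust-region method aims at stationary points, and its subproblems proved very expensive. We show that the discretized control problem itself can be solved to exact global optimality in time polynomial in the number of mesh cells. This holds for binary controls and nonconvex objectives under their Hessian bound, in every dimension and for every exponent $0<\alpha<1$. With the fractional total variation, it holds for every finite set of control values. The degree of the polynomial depends on the regularization and the Hessian bound, but not on the mesh. After a small random perturbation of the cost, logarithmically many submodular minimizations suffice with high probability.

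In contrast, the problem with the classical perimeter is NP-hard in dimension two and higher. So is the fractional trust-region subproblem, which cannot even be approximated within any factor unless $\mathrm P=\mathrm{NP}$. Among nonlocal perimeters with radially nonincreasing kernels, polynomially many objective evaluations suffice for every Hessian bound if and only if the kernel is not integrable.

## 1 Introduction

Let $\Omega\subset(0,1)^d$ be a polyhedral domain and let $\mathcal T$ be a partition of $\Omega$ into $N$ polytopes, called cells. Fix $\eta>0$ and $W=\{w_1,\dots,w_M\}\subset\mathbb Z$ with $M\ge2$. We write $\mathcal F$ for the set of $W$-valued functions that are constant on every cell, extended by zero outside $\Omega$. We study the complexity of
$$
\operatorname*{minimize}_{w\in\mathcal F}\quad J(w):=F(w)+\int_\Omega f(x,w(x))\,dx+\eta R(w).\tag{P}
$$
Evaluating $F$ typically involves the solution of a partial differential equation. The running cost $f$ is only required to be integrable in $x$. For $W=\{0,1\}$ it is an affine term that can be absorbed into $F$.

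For $\alpha\in(0,1)$, Antil and Manns [1] introduced the regularizer
$$
R_\alpha(w):=(1-\alpha)\sum_{i=1}^M|w_i|\,P_\alpha(\{x\in\Omega: w(x)=w_i\}),\qquad 
P_\alpha(E):=2\int_E\int_{E^c}\frac{dx\,dy}{|x-y|^{d+\alpha}} .
$$
We also consider the fractional total variation
$$
\operatorname{TV}_\alpha(w):=(1-\alpha)\int_{\mathbb R^d}\int_{\mathbb R^d}\frac{|w(x)-w(y)|}{|x-y|^{d+\alpha}}\,dx\,dy,
$$
which equals $R_\alpha$ for $W=\{0,1\}$ and $W=\{-1,0,1\}$. The main hypothesis of [1] is that $F$ is twice continuously differentiable with
$$
|\nabla^2F(\xi)(u,v)|\le C_F\|u\|_{L^1}\|v\|_{L^1}\tag{H}
$$
for some $C_F>0$. We need (H) only for $\xi\in\operatorname{conv}\mathcal F$.

The established approach to such problems is a trust-region method [13, 15, 1], whose convergence theory concerns stationary points. Its subproblems are integer programs. The computations in [1, Section 6] needed nearly three weeks on a $48\times48$ grid, and the authors ask for efficient exact or constant-factor solvers for the subproblems. For the classical total variation, Manns and Severitt [16] show that the subproblems are NP-hard provided that minimum bisection is NP-hard on subgraphs of the grid. The recent study [2] reports that no efficient subproblem solver is known for $d\ge2$.

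Global optimization has been approached by branch-and-bound for time-dependent switches [3] and by McCormick relaxations [14]. Minimum cuts are used in [5] for problems without integrality constraints. We are not aware of an earlier polynomial bound for the exact solution of (P) under (H), even for convex quadratic $F$.

### 1.1 Contributions

Our main result is that (P) is exactly solvable in polynomial time (Theorem 4.3 and Corollary 4.4). Assume (H), and let either $R=R_\alpha$ with at most two nonzero elements in $W$, or $R=\operatorname{TV}_\alpha$ with arbitrary $W$. On quasi-uniform meshes, all global minimizers are then found by
$$
O(N^m)\ \text{submodular minimizations},\qquad m\le c(d,\alpha,W)\,(1+C_F/\eta)^{d/\alpha}.
$$
For quadratic $F$, each of these is one minimum cut. No convexity and no bound on $\nabla F$ or $f$ are needed. For binary controls, the Hessian may also have a singular kernel, which covers bilinear control. After a random perturbation of $f$, the count drops to $O(\log N)$ with any prescribed probability less than one (Theorem 4.5).

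The following results show where this tractability ends.

- For $d\ge2$, it is NP-hard to decide whether the trust-region subproblem of [1] predicts any decrease (Theorem 5.2). For general linear terms, this answers the question from [1] in the negative, unless $\mathrm P=\mathrm{NP}$.
- For $d\ge2$, (P) is NP-hard for the classical perimeter, even with smooth convex quadratic $F$ (Theorem 5.3). It is also NP-hard for $R_\alpha$ with three nonzero control values and general running costs (Theorem 5.4).
- Non-integrability of the kernel is necessary as well as sufficient. The order $(C_F/\eta)^{d/\alpha}$ of $m$ is optimal up to a logarithm, and no algorithm achieves a degree independent of $C_F/\eta$ (Theorem 6.1).

The main result rests on one observation. The functional $F$ violates submodularity at most at a bounded rate $L$, while the regularizer enforces it at a rate $k(|x-y|)$. The difference $k-L$ changes sign. Nevertheless, if $k$ is not integrable, then $k-L$ lies pointwise above a positive semidefinite kernel of finite rank. Hence $J$ is a submodular function plus a concave quadratic whose rank does not depend on the mesh.

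Several other ingredients are known. The strict submodularity of $P_\alpha$ is a central tool in the regularity theory of Cinti, Serra and Valdinoci [4]. Adding a strictly submodular function to make a set function submodular goes back at least to [18]. Once a low-rank concave structure is available, searching in the space of its arguments is standard [7, 11, 12, 17], and Kelner and Nikolova [11] give a smoothed analysis for such problems. Our contribution is that the fractional perimeter produces this structure for every $F$ satisfying (H).

### 1.2 Structure of the remainder

Section 2 collects notation and facts on submodular functions. Section 3 states and verifies our standing assumption. The algorithm is developed in Section 4. Section 5 contains the NP-hardness results, and Section 6 the unconditional lower bounds.

## 2 Notation and auxiliary results

We write $\lambda$ for the Lebesgue measure and $\lambda_{\min}$ for the smallest volume of a cell. In upper bounds, running time means the number of arithmetic operations and evaluations of $J$.

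### 2.1 Nonlocal regularizers

A *kernel* is a nonincreasing function $K:(0,\infty)\to[0,\infty)$ with $\int_{\mathbb R^d}\min\{1,|z|\}K(|z|)\,dz<\infty$. It is *non-integrable* if $\int_{|z|<1}K(|z|)\,dz=\infty$. We set $K(A,B):=\int_A\int_BK(|x-y|)\,dx\,dy$ and consider regularizers
$$
R(w)=\int_{\mathbb R^d}\int_{\mathbb R^d}K(|x-y|)\,\rho(w(x),w(y))\,dx\,dy\tag{1}
$$
with a metric $\rho$ on $W\cup\{0\}$. Let $K_\alpha(r):=(1-\alpha)r^{-d-\alpha}$. With this kernel, $\rho(u,u')=|u-u'|$ gives $\operatorname{TV}_\alpha$, and $\rho(u,u')=|u|+|u'|$ for $u\ne u'$ gives $R_\alpha$.

We call $\rho$ a *path metric* if $W$ can be numbered so that $\rho(w_i,w_j)=|\tau_i-\tau_j|$ for integers $\tau_1<\dots<\tau_M$. This always holds for $\operatorname{TV}_\alpha$. It holds for $R_\alpha$ if $W\subset\{u,0,u'\}$, by assigning $-|u|,0,|u'|$ to these values. For a path metric we always use such a numbering, which need not be increasing.

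### 2.2 Submodular functions

Order $W$ by its indices and $\mathcal F$ cellwise. This gives a lattice with order $\preceq$ and operations $\vee,\wedge$. For $i<M$, let $z_i(w)$ be the indicator function of $\{x\in\Omega:w(x)\in\{w_{i+1},\dots,w_M\}\}$. The vector $z=(z_1,\dots,z_{M-1})$ satisfies
$$
z(w\vee w')+z(w\wedge w')=z(w)+z(w').\tag{2}
$$
A function $G:\mathcal F\to\mathbb R$ is *submodular* if $G(w\vee w')+G(w\wedge w')\le G(w)+G(w')$ for all $w,w'$.

Suppose that $w$ takes the values $w_i$ and $w_j$ on distinct cells $S$ and $T$, where $i,j<M$. Let $w^S$, $w^T$ and $w^{ST}$ arise by increasing the index by one on the indicated cells. The *mixed difference* of $G$ is
$$
\Delta_{ST}G(w):=G(w^{ST})-G(w^S)-G(w^T)+G(w).
$$

**Lemma 2.1** (see [21], [20] and [19, 9], respectively).

1. $G$ is submodular if and only if all its mixed differences are nonpositive.
2. A submodular $G$ can be minimized with a number of evaluations and arithmetic operations that is polynomial in $MN$.
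3. If $G$ is submodular and is a quadratic polynomial in the cell values of $z$, it can be minimized by one minimum $s$–$t$ cut in a graph with $(M-1)N+2$ nodes.

## 3 Standing assumption

The algorithm uses only the following one-sided inequality.

**Assumption 3.1.** There are $L>0$ and a non-integrable kernel $k$ such that, for all $w,S,T,i,j$ as in Section 2.2,
$$
\Delta_{ST}J(w)\le L\,\lambda(S)\lambda(T)-\delta_{ij}\,k(S,T).
$$

**Proposition 3.2.** Assumption 3.1 holds with mesh-independent $L$ and $k$ in each of the following cases.

(a) $F$ satisfies (H), and $R$ is given by (1) with a non-integrable kernel and a path metric. One may take $L=C_F(\operatorname{diam}W)^2$ and $k=4\eta K$.

(b) $W=\{0,1\}$, $R=R_\alpha$, and $F$ is twice continuously differentiable on $\operatorname{conv}\mathcal F$. For some $0\le\gamma<d+\alpha$, all $\xi\in\operatorname{conv}\mathcal F$ and all $u,v\ge0$ with $uv=0$,
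$$
\nabla^2F(\xi)(u,v)\le C_F\int_\Omega\int_\Omega\frac{u(x)v(y)}{|x-y|^{\gamma}}\,dx\,dy .
$$

*Proof.* Terms that do not depend on both cells have zero mixed difference. This disposes of the running cost and of all of $R$ except $2K(S,T)\rho(w|_S,w|_T)$. Since
$$
|\tau_{i+1}-\tau_{j+1}|-|\tau_{i+1}-\tau_j|-|\tau_i-\tau_{j+1}|+|\tau_i-\tau_j|=-2\delta_{ij}(\tau_{i+1}-\tau_i),
$$
we obtain $\Delta_{ST}R(w)\le-4\delta_{ij}K(S,T)$. With $u=w^S-w$ and $v=w^T-w$, we also have
$$
\Delta_{ST}F(w)=\int_0^1\int_0^1\nabla^2F(w+su+tv)(u,v)\,ds\,dt .
$$
This proves (a). For (b), choose $L$ such that $C_Fr^{-\gamma}\le L+2\eta K_\alpha(r)$ for all $r>0$, and take $k=2\eta K_\alpha$. ∎

**Example 3.3.** Let $W=\{0,1\}$ and $F(w)=\frac12\|y-y_d\|_{L^2}^2$, where the state $y$ lies in $H_0^1(\Omega)$.

For the equation $-\nu\Delta y=w$ from [1], $F$ is quadratic. It satisfies (H) for $d\le3$, because the solution operator is bounded from $L^1$ to $L^2$.

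For the bilinear equation $-\Delta y+wy=g$ with $g,y_d\in L^\infty$, let $G_w=(-\Delta+w)^{-1}$ and $p=G_w(y-y_d)$. Then
$$
\nabla^2F(w)(u,v)=(G_w(yu),G_w(yv))+(pu,G_w(yv))+(pv,G_w(yu)).
$$
By the maximum principle, the kernel of $G_w$ lies between $0$ and $c|x-x'|^{1-d}$, uniformly for $0\le w\le1$. A bound of the same form follows for $G_w^2$, and $y,p$ are uniformly bounded. Thus case (b) applies with $\gamma=d-1$ in every dimension.

**Remark 3.4.** Assumption 3.1 is preserved when a submodular function is added to $J$, for example the classical perimeter for binary controls. The kernel may also be truncated at any mesh-independent radius.

## 4 Submodular subproblems and branch-and-bound algorithm

Assumption 3.1 is in force throughout this section, and $J^*:=\min_{\mathcal F}J$.

### 4.1 Submodular subproblems

**Proposition 4.1.** There are $m\in\mathbb N$ and a linear map $A$ into $\mathbb R^m$, both depending only on $d,M,L,k$, such that $a(w):=Az(w)$ has the following properties.

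1. For every $b\in\mathbb R^m$, the function $J_b(w):=J(w)+L|a(w)-b|^2$ is submodular.
2. $|a(w)|\le M-1$ for all $w\in\mathcal F$.
3. If $w\preceq w'$ and $w\neq w'$, then $|a(w')-a(w)|\ge\lambda_{\min}/\sqrt2$.

If $k\ge2\eta K_\alpha$, then $m\le c(d,\alpha,M)(1+L/\eta)^{d/\alpha}$.

*Proof.* Let $\mathcal D_l$ be the family of dyadic subcubes of $[0,1)^d$ of side $2^{-l}$. Put $k_l:=k(\sqrt d\,2^{-l})$ for $l\ge0$ and $k_{-1}:=0$. This sequence is nondecreasing. Define
$$
k^n(x,y):=\sum_{l=0}^n(k_l-k_{l-1})\sum_{Q\in\mathcal D_l}\chi_Q(x)\chi_Q(y).
$$
If $l\le n$ is the last level on which $x\ne y$ share a cube, then $k^n(x,y)=k_l$ and $|x-y|\le\sqrt d\,2^{-l}$. Therefore
$$
0\le k^n(x,y)\le k(|x-y|).\tag{3}
$$
The integral of $k^n$ over $[0,1)^d\times[0,1)^d$ is
$$
\Lambda_n:=\sum_{l=0}^n(k_l-k_{l-1})2^{-ld}=k_n2^{-nd}+(1-2^{-d})\sum_{l=0}^{n-1}k_l2^{-ld}.
$$
Decomposing a ball into dyadic shells shows that non-integrability of $k$ implies $\sum_lk_l2^{-ld}=\infty$. Hence $\Lambda_n\to\infty$. Choose the least $n$ with $\Lambda_n\ge2L(M-1)$, and set $\theta:=2L(M-1)/\Lambda_n\le1$.

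For $u\in L^1(\Omega)^{M-1}$, define the quadratic form
$$
q(u):=\frac{\theta}{2L}\sum_{i=1}^{M-1}\iint k^n(x,y)u_i(x)u_i(y)\,dx\,dy-\frac12\Big(\sum_{i=1}^{M-1}\int u_i\Big)^2 .
$$
The Cauchy–Schwarz inequality gives, for each $l$,
$$
\sum_i\sum_{Q\in\mathcal D_l}\Big(\int_Qu_i\Big)^2\ge\frac{2^{-ld}}{M-1}\Big(\sum_i\int u_i\Big)^2 .
$$
Multiplying by $k_l-k_{l-1}$, summing, and using the choice of $\theta$, we find
$$
q(u)\ge\frac12\Big(\sum_i\int u_i\Big)^2\ge0.\tag{4}
$$
The form $q$ depends only on the $m:=(M-1)2^{nd}$ numbers $\int_Qu_i$ with $Q\in\mathcal D_n$. Thus $q(u)=|Au|^2$ for a linear map $A$ into $\mathbb R^m$.

Passing from $w$ to $w^S$ adds $\chi_S$ to $z_i$, and passing to $w^T$ adds $\chi_T$ to $z_j$. Consequently,
$$
\Delta_{ST}\big(L|a-b|^2\big)(w)=\theta\,\delta_{ij}\int_S\int_Tk^n-L\,\lambda(S)\lambda(T).
$$
By (3) and Assumption 3.1, $\Delta_{ST}J_b\le0$. This proves property 1.

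If $0\le u_i\le1$ for all $i$, then $q(u)\le\theta(M-1)\Lambda_n/(2L)=(M-1)^2$, which proves property 2. Property 3 follows from (4) with $u=z(w')-z(w)\ge0$.

Finally, $k\ge2\eta K_\alpha$ implies $\Lambda_l\ge k_l2^{-ld}\ge2\eta(1-\alpha)d^{-(d+\alpha)/2}2^{l\alpha}$ for all $l$. The bound on $m$ follows from the minimality of $n$. ∎

A global minimizer $w^*$ of $J$ clearly minimizes $J_b$ for $b=a(w^*)$. The next lemma shows that an approximate guess of $b$ already recovers $w^*$ exactly, however small the gap to the second-best objective value may be.

**Lemma 4.2.** Let $w^*$ be a global minimizer of $J$ and let $|b-a(w^*)|\le\lambda_{\min}/6$. Then $w^*$ is the unique minimizer of $J_b$.

*Proof.* Put $a^*:=a(w^*)$. For $w\ne w^*$, let
$$
p_+:=|a(w\vee w^*)-a^*|,\qquad p_-:=|a(w\wedge w^*)-a^*|,\qquad p:=p_++p_- .
$$
Identity (2) gives $|a(w)-a^*|\le p$, and Proposition 4.1(3) gives $p\ge\lambda_{\min}/\sqrt2$. Since $J_{a^*}$ is submodular, $J_{a^*}(w^*)=J^*$ and $J\ge J^*$, we have
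$$
J_{a^*}(w)-J^*\ge\big(J_{a^*}(w\vee w^*)-J^*\big)+\big(J_{a^*}(w\wedge w^*)-J^*\big)\ge L(p_+^2+p_-^2)\ge\frac L2p^2 .
$$
Expanding the squares yields
$$
J_b(w)-J_b(w^*)=J_{a^*}(w)-J^*+2L\,(a(w)-a^*)\cdot(a^*-b)\ge Lp\Big(\frac p2-\frac{\lambda_{\min}}3\Big).
$$
The right-hand side is positive because $2\sqrt2<3$. ∎

### 4.2 Branch-and-bound algorithm

The algorithm branches on $b$. A cube on level $n$ has half-diagonal $r_n:=2^{-n}\sqrt m\,(M-1)$.

**Algorithm 1.** Set $\mathcal B_0:=\{[-(M-1),M-1]^m\}$. For $n=0,1,\dots$, do the following.

1. For each $B\in\mathcal B_n$ with center $b$, compute a minimizer $w_B$ of $J_b$ and set $V_B:=J_b(w_B)$.
2. Let $U$ be the smallest value $J(w_B)$ found so far.
3. If $r_n\le\lambda_{\min}/6$, return all computed controls with objective value $U$.
4. Discard each $B$ with $V_B>U+Lr_n^2$. Divide every remaining cube into $2^m$ congruent closed cubes. These form $\mathcal B_{n+1}$.

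**Theorem 4.3.** Algorithm 1 returns exactly the set of global minimizers of (P). It performs at most
$$
2\Big(\frac{12\sqrt m\,(M-1)}{\lambda_{\min}}\Big)^m
$$
submodular minimizations. After step 2 on level $n$, we have $U-Lr_n^2\le J^*\le U$.

*Proof.* Let $w^*$ be any global minimizer. If $a(w^*)\in B\in\mathcal B_n$, then
$$
J^*\le U\le J(w_B)\le V_B\le J_b(w^*)\le J^*+Lr_n^2 .
$$
In particular, $B$ is not discarded. The initial cube contains $a(w^*)$ by Proposition 4.1(2), so such a cube exists on every level. This proves the bounds on $J^*$.

On the last level $\bar n$, Lemma 4.2 gives $w_B=w^*$ for this cube. Hence $U=J^*$ and every global minimizer is returned. Finally, $2^{\bar n}<12\sqrt m(M-1)/\lambda_{\min}$, and the number of cubes is at most $\sum_{n\le\bar n}2^{nm}\le2\cdot2^{\bar nm}$. ∎

**Corollary 4.4.** Fix $d$, $\alpha\in(0,1)$, $\eta$, $C_F$ and $W$. Let $F$ satisfy (H). Let either $R=R_\alpha$ with at most two nonzero elements in $W$, or $R=\operatorname{TV}_\alpha$. On meshes with $\lambda_{\min}^{-1}=O(N)$, all global minimizers of (P) can be computed in time polynomial in $N$, using $O(N^m)$ submodular minimizations with
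$$
m\le c(d,\alpha,W)(1+C_F/\eta)^{d/\alpha}.
$$
If $F$ is quadratic, each minimization is one minimum cut. Polynomial solvability also holds in case (b) of Proposition 3.2.

*Proof.* Combine Propositions 3.2 and 4.1, Theorem 4.3 and Lemma 2.1. For the statement on cuts, note that $w$ and the running cost are affine in $z$. Moreover,
$$
\rho(w|_S,w|_T)=\sum_i(\tau_{i+1}-\tau_i)(z_i|_S-z_i|_T)^2,
$$
so $J_b$ is quadratic in $z$ whenever $F$ is quadratic. ∎

### 4.3 Complexity after a random perturbation

For $\xi\in\mathbb R^m$, the term $\xi\cdot a(w)$ is a running cost that is constant in $x$ on the fixed dyadic cubes from Proposition 4.1. Adding it to $J$ does not affect Assumption 3.1.

**Theorem 4.5.** Let $\sigma>0$ and $\delta\in(0,1)$, and let $\xi$ be uniformly distributed in $[-\sigma,\sigma]^m$. Put $H:=3m(M-1)/(\sigma\delta)$. With probability at least $1-\delta$, Algorithm 1 minimizes $J^\xi:=J+\xi\cdot a$ exactly with at most
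$$
\big(2+2\sqrt{2m}+2\sqrt{8mHL}\big)^m\Big(1+\log_2\frac{12\sqrt m\,(M-1)}{\lambda_{\min}}\Big)
$$
submodular minimizations. The first factor does not depend on the mesh.

*Proof.* The function $\varphi(\xi):=\min J^\xi$ is concave. Fix a coordinate $l$ and restrict $\varphi$ to a line in this direction. Its slopes lie in $[-(M-1),M-1]$, so $\mu:=-\varphi''$ is a nonnegative measure of mass at most $2(M-1)$. By the Hardy–Littlewood maximal inequality,
$$
\mu([\xi_l-s,\xi_l+s])\le2Hs\quad\text{for all }s>0\tag{5}
$$
holds outside a set of values $\xi_l$ of length at most $6(M-1)/H$. By Fubini's theorem and a union bound, (5) holds in all $m$ directions with probability at least $1-\delta$.

Fix such a $\xi$ and a minimizer $w^*$ of $J^\xi$. By (5), the partial derivative $\partial_l\varphi(\xi)$ exists. It equals $a_l(w^*)$, because $a(w^*)$ is a supergradient. Integrating (5) gives, for all $w\in\mathcal F$ and $s\in\mathbb R$,
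$$
J^\xi(w)+s\,a_l(w)\ge\varphi(\xi+se_l)\ge\varphi(\xi)+s\,a_l(w^*)-Hs^2 .
$$
Optimizing over $s$ and $l$, we obtain
$$
J^\xi(w)-\varphi(\xi)\ge\frac1{4H}|a(w)-a(w^*)|_\infty^2 .\tag{6}
$$

If a cube on level $n$ with center $b$ is not discarded, then Theorem 4.3 implies
$$
J^\xi(w_B)+L|a(w_B)-b|^2\le U+Lr_n^2\le\varphi(\xi)+2Lr_n^2 .
$$
Together with (6), this yields $|b-a(w^*)|_\infty\le(\sqrt2+\sqrt{8HL})\,r_n$. The centers lie on a grid of spacing $2r_n/\sqrt m$. Hence at most $(1+\sqrt{2m}+\sqrt{8mHL})^m$ cubes survive on each level. Each has $2^m$ children, and there are $\bar n+1$ levels. ∎

## 5 NP-hardness

In this section $d\ge2$, $\Omega=(0,1)^d$, and the mesh is the uniform grid of width $h$. The parameters $\alpha,\eta,C_F$ are arbitrary fixed rational numbers in their respective ranges. We put $\beta:=d+\alpha$, so that $2<\beta<2d$.

Identify cells with points of $\mathbb Z^d$. For $p\ne q$ and disjoint $A,B\subset\mathbb Z^d$, set
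$$
I_{pq}:=\int_{p+[0,1]^d}\int_{q+[0,1]^d}\frac{dx\,dy}{|x-y|^\beta},\qquad I(A,B):=\sum_{p\in A,\,q\in B}I_{pq}.
$$
Then $I_{pq}=|p-q|^{-\beta}(1+O(|p-q|^{-1}))$. Cells that share a face have $I_{pq}=c_0$ for a constant $c_0>0$. By scaling,
$$
\eta R_\alpha(w)=\varkappa\sum_{\{p,q\}\subset\mathbb Z^d}I_{pq}\,\rho(w(p),w(q)),\qquad\varkappa:=2\eta(1-\alpha)h^{d-\alpha}.\tag{7}
$$

We reduce from Clique and from unweighted Max-Cut [10, 8] for a graph $\mathcal G$ on $\{1,\dots,n\}$. In each reduction, $1/h$ and all coefficients are polynomially bounded in $n$, and the relevant objective values are separated by an inverse polynomial gap. The coefficients can therefore be replaced by rational approximations computed in polynomial time.

### 5.1 Trust-region subproblems

For $W=\{0,1\}$ and linearization point zero, the discretized subproblem of [1] is
$$
\min\big\{(g,w)_{L^2}+\eta R_\alpha(w):w\in\mathcal F,\ \|w\|_{L^1}\le\Delta\big\}.\tag{TR}
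$$
The negative of its optimal value is the predicted reduction.

As in [16], we represent vertices by sets of cells that are expensive to split, and we cancel their outer perimeter with $g$. The new point is that such sets can cross in a plane while hardly interacting. A thin row of cells passes between two heavy blocks, which the nonlocal term holds together.

**Lemma 5.1.** Given $\mathcal G$, one can construct in polynomial time disjoint sets $\Gamma_1,\dots,\Gamma_n\subset\mathbb Z^d$ of equal cardinality in a box of polynomial size such that, for a number $\gamma$ of order $n^{-4}$:

1. $I(A,\Gamma_i\setminus A)\ge4n^2\gamma$ whenever $\emptyset\ne A\subsetneq\Gamma_i$;
2. $|I(\Gamma_i,\Gamma_j)-\gamma\,\mathbf 1_{ij\in\mathcal G}|\le\gamma/(4n^2)$ for $i\ne j$.

*Proof.* **Construction.** Let $t=C_1n^4$ and $s=t^{C_2}$ with large integer constants $C_1,C_2$, and put $D:=t^2s$. A *block of mass $\mu$ at $p$* is the cube $p+\{0,\dots,\lfloor\mu^{1/d}\rfloor-1\}^d$. *Large* blocks have mass $s^{\beta/2}$ and *small* blocks have mass $s^{\beta/2}/t$. Because $2<\beta<2d$, we can fix $C_2$ so that all blocks have side length between $t$ and $s/t$, and
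$$
s^{\beta/2-1}\ge t^3 .\tag{8}
$$
Write $(x,y)$ for $(x,y,0,\dots,0)$. Let $\Gamma_i$ be the union of

- the large blocks at $(iD,(2l+1)s)$ for $|l|\le t$;
- the small blocks at $(jD,2is)$ for all neighbors $j$ of $i$;
- the horizontal segment of cells $(x,2is)$ with $-x_i\le x\le nD$;
- the vertical segment of cells $(iD,y)$ with $2is\le y\le(2i+1)s$.

Choose the integers $x_i\ge0$, with $\min_ix_i=0$, so that all $\Gamma_i$ have the same cardinality $S$. By (8), $S=O(ts^{\beta/2})$. The blocks are placed at distinct points of $s\mathbb Z^2$. The segments of $\Gamma_i$ have distance at least $s/2$ from $\Gamma_j$ for $j\ne i$. In particular, the sets are disjoint.

**Interactions within one set.** Every block is connected through faces. So is the union of the two segments, the small blocks and the large block with $l=i$. A nontrivial partition of $\Gamma_i$ therefore separates two cells that share a face, or it separates two entire consecutive large blocks. The latter interact with strength of order $s^{\beta/2}s^{\beta/2}s^{-\beta}=1$. Hence $I(A,\Gamma_i\setminus A)\ge c_1$ for a constant $c_1>0$.

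**Interactions between two sets.** Two blocks of masses $\mu,\mu'$ placed at distance $r\ge s$ interact with strength $\mu\mu'r^{-\beta}(1+O(1/t))$. Let $\zeta:=\sum_{l\in\mathbb Z}|2l+1|^{-\beta}$. If $ij\in\mathcal G$, the small block at $(jD,2is)$ and the large blocks of $\Gamma_j$ contribute
$$
\frac{1+O(1/t)}t\sum_{|l|\le t}|2(l-i)+1|^{-\beta}=\frac\zeta t+O(t^{-2}).
$$
The same contribution arises with $i$ and $j$ exchanged. For any $i\ne j$, the remaining contributions to $I(\Gamma_i,\Gamma_j)$ are bounded as follows.

- The other pairs of a small and a large block are placed at distance at least $D$. They contribute $O(nt\cdot t^{-1-2\beta})$.
- Pairs of large blocks contribute $O(t^2\cdot t^{-2\beta})$.
- Pairs of small blocks contribute $O(n^2t^{-2})$.
- A cell at distance at least $s/2$ from a segment interacts with it by $O(s^{1-\beta})$. By (8), all pairs involving a segment contribute $O(Ss^{1-\beta})=O(t^{-2})$.

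With $\gamma:=2\zeta/t$, we obtain $I(\Gamma_i,\Gamma_j)=\gamma\mathbf 1_{ij\in\mathcal G}+O(n^2t^{-2})$. The implied constants and $c_1$ depend only on $d$ and $\alpha$. Both claims follow for sufficiently large $C_1$. ∎

**Theorem 5.2.** Given a uniform grid, a cellwise constant $g$ and a radius $\Delta$, it is NP-hard to decide whether the optimal value of (TR) is negative. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always attains a positive fraction of the predicted reduction.

*Proof.* We decide whether $\mathcal G$ has a clique of size $\ell\ge2$. Translate the sets of Lemma 5.1, of cardinality $S$, into a grid of polynomial size. We measure the objective in units of $\varkappa$. By (7), the regularizer of a set $E$ of cells is then $I(E,E^c)$.

Put $c:=\gamma(\ell-1-1/\ell)>0$ and $\Delta:=\ell Sh^d$. Choose $g$ so that a cell $p\in\Gamma_i$ costs $c/S-I(\{p\},\Gamma_i^c)$, and every other cell costs $I(\{p\},\{p\}^c)+1$. Removing a cell of the second kind lowers the objective by at least one. It therefore suffices to consider $E=\bigcup_iE_i$ with $E_i\subset\Gamma_i$. Its objective value is
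$$
\Phi(E)=\sum_iI(E_i,\Gamma_i\setminus E_i)-2\sum_{i<j}I(E_i,E_j)+c\,\frac{\#E}S .
$$
If some $E_i$ is neither empty nor $\Gamma_i$, then $\Phi(E)\ge4n^2\gamma-2n^2\gamma\ge\gamma$.

Otherwise, a nonempty feasible $E$ is the union of $\ell'$ of the sets $\Gamma_i$, with $1\le\ell'\le\ell$. If the corresponding vertices span $e$ edges, then $\Phi(E)/\gamma$ differs by at most $1/4$ from
$$
\ell'(\ell-1-1/\ell)-2e .
$$
For $\ell'=\ell$, this number is $-1$ if the vertices form a clique and at least $1$ otherwise. For $\ell'<\ell$, it is at least $\ell'(\ell-\ell'-1/\ell)\ge1/2$.

Thus a clique of size $\ell$ gives a value of at most $-3\gamma/4$. Without such a clique, every nonempty feasible set has value at least $\min\{\gamma/4,1\}$. In particular, any feasible point with negative value reveals that a clique exists. Both assertions follow. ∎

### 5.2 The limit case $\alpha=1$

Let $P(E)$ denote the classical perimeter of $E$ in $\mathbb R^d$.

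**Theorem 5.3.** For $W=\{0,1\}$, $f=0$ and $R(\chi_E)=P(E)$, problem (P) is NP-hard. This holds for convex quadratic $F$ satisfying (H), even if any fixed number of spatial derivatives of $\nabla F(w)$ and of the Hessian kernel are bounded uniformly.

*Proof.* Fix a smooth $\psi:\mathbb R\to[-1,1]$ with $\psi(0)=-1$ and $\psi=1$ on $[1/2,\infty)$. Put $g(x):=-\sum_{l=1}^d\psi'(x_l)$.

Let $E$ be a union of cells. Its perimeter is obtained by integrating the number of endpoints of its sections along coordinate lines and summing over the directions. On each section, the integral of $\psi'$ is at most the number of endpoints. Hence
$$
P(E)+\int_Eg\ge0,\tag{9}
$$
with equality if every section is empty or an interval $(0,r)$ with $r\ge1/2$.

Take $h=1/(2n)$ and index the cells by $p\in\{1,\dots,2n\}^d$. For $i=1,\dots,n$, let $D_i$ consist of the cells with $p_1=n+i$ and $p_2=2n+1-i$. Equality holds in (9) for the union of $\{p_1+p_2\le3n\}$ with any selection of the sets $D_i$.

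Let $\phi_i$ be a rescaled copy of a fixed smooth bump function, with integral one and support in one cell of $D_i$. Then $y_i(w):=\int(2w-1)\phi_i$ belongs to $\{-1,1\}$ for every $w\in\mathcal F$. Define
$$
F(w):=\eta\,(g,w)_{L^2}+\varepsilon\sum_{ij\in\mathcal G}(y_i(w)+y_j(w))^2 .
$$
An inverse polynomial $\varepsilon>0$ ensures (H) and the derivative bounds. Every sign vector $y$ occurs with equality in (9). Therefore $\min J$ equals $4\varepsilon$ times the number of edges outside a maximum cut of $\mathcal G$. ∎

By Remark 3.4, adding any fixed positive multiple of $P_\alpha$ makes this class of problems polynomially solvable.

### 5.3 Three nonzero control values

**Theorem 5.4.** Let $R=R_\alpha$ and let $W$ have at least three nonzero elements. Then (P) with general running costs is NP-hard, even for convex quadratic $F$ satisfying (H).

*Proof.* Choose pairwise orthogonal vectors $e(u)$ with $|e(u)|^2=|u|$ for $u\in W\cup\{0\}$. Then $\rho(u,u')=|e(u)-e(u')|^2$. Let $u_1,u_2,u_3\in W$ be distinct and nonzero.

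A *wire* is a row of $6\ell$ cells, divided into six segments of length $\ell$. On these segments we permit, in order, the pairs of values
$$
(u_1,u_2),\ (u_1,u_3),\ (u_2,u_3),\ (u_2,u_1),\ (u_3,u_1),\ (u_3,u_2).
$$
For a cell $p$ with pair $(u,u')$, let $x_p=0$ encode $u$ and $x_p=1$ encode $u'$, and put $v_p:=e(u')-e(u)$. The vectors $v_p$ sum to zero over a wire. Moreover, $v_p\cdot v_q\ge1$ if $p,q$ lie in the same segment or in consecutive segments.

Place $n$ parallel wires with spacing $D\ge6\ell$ in the grid with $h=1/((n+1)D)$. Polynomially large running costs enforce the permitted pairs on the wires and the value $u_1$ elsewhere. For wire cells, $\rho(w(p),w(q))$ equals $v_p\cdot v_q\,|x_p-x_q|$ plus terms that depend on at most one variable. We use the running cost to cancel all terms in (7) that depend on at most one variable. What remains is $\varkappa\Phi(x)$, where
$$
\Phi(x)=\sum_{\{p,q\}}I_{pq}\,v_p\cdot v_q\,|x_p-x_q|
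$$
and the sum runs over pairs of wire cells.

Within one wire, negative terms come only from cells at distance at least $\ell$. Their total size is $O(\ell^{2-\beta})$. Fix the constant $\ell$ so that this is at most $c_0/2$. The terms within a wire then sum to zero if $x$ is constant on it, and to at least $c_0/2$ otherwise.

The terms between two wires sum to $O(D^{-\beta})$. If $x$ is constant on each of the two wires, they sum to $O(D^{-\beta-1})$. Indeed, $I_{pq}$ varies by only $O(D^{-\beta-1})$ over these pairs, and $\sum_pv_p=0$.

Let $y_i(w)$ be the affine function of the mean of $w$ on the first cell of wire $i$ that maps $u_1$ to $-1$ and $u_2$ to $1$. The functional
$$
F:=\varepsilon\sum_{ij\in\mathcal G}(y_i+y_j)^2
$$
satisfies (H) for $\varepsilon=c\,h^{2d}/n$ with a small constant $c>0$. The ratio $\varepsilon/\varkappa$ is of order $D^{-\beta}n^{-\beta-1}$.

Choose $D=\lceil Cn^{\beta+3}\rceil$ with $C$ large. If $x$ is not constant on some wire, then $J\ge\varkappa c_0/4>5\varepsilon n^2$. If $x$ is constant on all wires, then $|\varkappa\Phi(x)|\le\varepsilon$, and $F$ is $4\varepsilon$ times the number of edges not cut by $y$. In this case $J\le5\varepsilon n^2$. Every minimizer of $J$ therefore yields a maximum cut. ∎

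## 6 Lower bounds on the number of evaluations

Let $d\ge1$, $\Omega=(0,1)^d$ and $W=\{0,1\}$, with uniform dyadic grids. Let $R$ be given by (1) with $\rho(0,1)=1$. An algorithm now knows all data except $F$, of which it knows only (H). It may evaluate $F$ and its derivatives at $[0,1]$-valued functions. It may be randomized, and it must return a global minimizer with probability at least $1/2$ on every instance. We count evaluations in the worst case.

**Theorem 6.1.**

(a) Polynomially many evaluations in $N$ suffice for every fixed $C_F$ if and only if $K$ is non-integrable. If $K$ is integrable and $C_F>c(d)\,\eta\int K(|z|)\,dz$, at least $\frac12e^{N/8}-1$ evaluations are necessary.

For $K=K_\alpha$, there is $c=c(d,\alpha)>0$ such that the following hold for large $C_F/\eta$ and all sufficiently fine grids.

(b) At least $\exp\big(c\,(C_F/\eta)^{d/\alpha}\big)$ evaluations are necessary.

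(c) At least $\frac12\big(N/(2^dn)\big)^n-1$ evaluations are necessary, where $n\ge c\,(C_F/\eta)^{d/(d+\alpha)}$ does not depend on $N$.

*Proof.* We use the standard method of hiding a small well. Suppose that a random functional $F_\omega$ agrees with a fixed $F_0$ outside a closed set $U_\omega$, and that all minimizers of the corresponding problem lie in $U_\omega$. Suppose also that each $[0,1]$-valued function lies in $U_\omega$ with probability at most $\pi$.

Run an algorithm with $q$ evaluations on $F_0$. Unless one of its evaluation points or its output lies in $U_\omega$, its run on $F_\omega$ is identical and fails. Hence
$$
(q+1)\pi\ge1/2 .\tag{10}
$$

**Parts (a) and (b).** Sufficiency in (a) follows from Proposition 3.2(a) and Theorem 4.3.

For the lower bounds, let $r\ge h$ be dyadic. Let $\omega$ take independent uniform values $\pm1$ on the $r^{-d}$ dyadic cubes of side $r$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. Put $F_0=0$ and
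$$
F_\omega(w):=-c_2C_F\,\psi\big((\omega,2w-1)_{L^2}\big),\qquad U_\omega:=\{w:(\omega,2w-1)_{L^2}\ge1/2\}.
$$
Then (H) holds for $c_2:=1/(4\|\psi''\|_\infty)$. Hoeffding's inequality allows $\pi=\exp(-r^{-d}/8)$.

With $f=0$, the objective is nonnegative outside $U_\omega$. The set $E=\{\omega=1\}$ satisfies $\lambda(E\triangle(E+z))\le2d\min\{1,|z|/r\}$. Thus $J(\chi_E)<0$, and all minimizers lie in $U_\omega$, provided that
$$
2d\,\eta\int K(|z|)\min\{1,|z|/r\}\,dz<c_2C_F .\tag{11}
$$
For integrable $K$, take $r=h$. Then (10) proves (a). For $K_\alpha$, the integral in (11) is a constant multiple of $r^{-\alpha}$. The smallest dyadic $r$ satisfying (11) has $r^{-d}$ of order $(C_F/\eta)^{d/\alpha}$. This proves (b) for all $h\le r$.

**Part (c).** Let $r\le1/2$ be the smallest dyadic number with $4\eta r^{-d-\alpha}\le C_F/2$, and let $h\le r$. Choose $n=(2r)^{-d}$ dyadic cubes $Q_i$ of side $r$ at mutual distance at least $r$. Define
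$$
F_0(w):=4\eta\sum_{i<j}\int_{Q_i}\int_{Q_j}K_\alpha(|x-y|)\,w(x)w(y)\,dx\,dy .
$$
It satisfies (H) with constant $C_F/2$. For $E=\bigcup_iE_i$ with $E_i\subset Q_i$, it cancels the interaction between the cubes:
$$
F_0(\chi_E)+\eta R(\chi_E)=\sum_i\eta R(\chi_{E_i}).
$$

Enumerate the $\nu=N/(2^dn)$ cells of each $Q_i$. Following Edmonds' greedy construction [6], give each cell a cost equal to minus the increase of $\eta R$ when the cell is added to all its predecessors. By submodularity, adding it to a subset of its predecessors increases $\eta R$ at least as much. Hence $\eta R(\chi_{E_i})$ plus the cost of $E_i$ is nonnegative, and it vanishes for initial segments of the enumeration.

Give the cells outside the cubes a large cost. The objective for $F_0$ is then nonnegative. It vanishes at some control for every prescribed vector $\omega\in\{0,\dots,\nu\}^n$ of cell counts.

Let $y(w):=(h^{-d}\int_{Q_i}w)_{i=1}^n$. Take a smooth $\phi\ge0$ with $\phi(0)=1$, supported in the ball of radius $1/3$ around the origin of $\mathbb R^n$. For small $\varepsilon>0$, the functionals $F_\omega:=F_0-\varepsilon\phi(y-\omega)$ satisfy (H). All minimizers lie in $U_\omega:=\{w:|y(w)-\omega|\le1/3\}$, and these sets are disjoint. For uniformly random $\omega$, (10) applies with $\pi=(\nu+1)^{-n}$. ∎

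On the grid $h=r$ in part (b), $N$ is of order $(C_F/\eta)^{d/\alpha}$, and Algorithm 1 uses $\exp(O(m\log(mN)))$ evaluations. The bound on $m$ in Corollary 4.4 can therefore be improved by at most a logarithmic factor. Part (c) shows that the degree in $N$ must grow with $C_F/\eta$ for every algorithm.

## Conclusion

The fractional perimeter changes the complexity of discretized binary optimal control. Under the same Hessian bound, exact global optimization is polynomial for every fixed $\alpha<1$, whereas it is NP-hard for the classical perimeter when $d\ge2$. An $L^1$ trust-region constraint makes the fractional problem NP-hard again, even for a linear objective. The quadratic penalty of Proposition 4.1 gives tractable subproblems instead.

These are complexity results. For weak regularization, such as in the experiment of [1], the exponent $m$ is far too large for the worst-case bound to be of practical use. The reductions in Theorems 5.2 and 5.4 use linear terms or running costs that grow as $h\to0$, which our upper bounds permit. We have not determined the complexity of (TR) for uniformly bounded $g$, or that of (P) for $R_\alpha$ with three nonzero values and $f=0$.
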